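\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}

\newcommand{\ZIMITL}{\ensuremath{\textup{MITL}_{0,\infty}}}
\newcommand{\True}{\mathbf{true}}
\newcommand{\False}{\mathbf{false}}
\newcommand{\SU}[1]{\mathrel{\mathbf{U}^{\mathrm{s}}_{#1}}}
\newcommand{\SR}[1]{\mathrel{\mathbf{R}^{\mathrm{s}}_{#1}}}
\newcommand{\SF}[1]{\mathbf{F}^{\mathrm{s}}_{#1}}
\newcommand{\SG}[1]{\mathbf{G}^{\mathrm{s}}_{#1}}
\newcommand{\Dist}{\mathit{Dist}}
\newcommand{\Up}{{\uparrow}}
\newcommand{\Down}{{\downarrow}}
\newcommand{\Pall}{P_{\mathrm{all}}}
\newcommand{\Pns}{P_{\mathrm{ns}}}
\newcommand{\Ppnf}{P_{\mathrm{pnf}}}
\newcommand{\Ptree}{P_{\mathrm{tree}}}
\newcommand{\Ata}{\mathcal{A}}

\begin{document}

\title{The Exact Cost of Trace Refinement in\\ Bounded Model Checking of an MITL Fragment}
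\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bounded model checking of the real-time logic \ZIMITL\ splits each time elapse step of a system until all subformulas are constant on every piece. Kindermann, Junttila and Niemel\"a showed that $2^K$ pieces suffice for $K$ temporal operators. We determine the worst case exactly, for every $K$, in both dense and super-dense time. With $K$ distinct temporal subformulas it is the Fibonacci number $f_{K+2}$. It drops to $\lfloor 1.622\ldots\cdot(3/2)^K\rfloor$ for non-strict operators, to $2^{\lceil K/2\rceil}+2^{\lfloor K/2\rfloor}-1$ in positive normal form, and to $\lfloor (K+1)^2/4\rfloor+1$ when $K$ counts occurrences. The lower bounds use time constants of $O(K)$ bits and a system with a single discrete step. On this system the encoding of Kindermann et al.\ can require a bound of at least $2^{(K-3)/2}$. For formulas given with shared subformulas and binary constants, we further show that checking one trace is PSPACE-hard and that, under the Strong Exponential Time Hypothesis, the golden ratio is the optimal base of its running time as a function of $K$.
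\end{abstract}

\section{Introduction}

A timed specification can change its truth value while the system does nothing. For instance, ``the alarm sounds within five seconds'' becomes true five seconds before the alarm, whether or not an event occurs then. A verification method that stores one truth value per subformula and interval must therefore add steps of its own. In bounded model checking (BMC), each added step costs another copy of the transition relation.

Kindermann, Junttila and Niemel\"a~\cite{KJN} developed such a method for timed automata and \ZIMITL. Its completeness rests on their Lemma~2: for a formula with $K$ timed until and release operators, each open interval of a trace can be split into at most $2^K$ open pieces on which all subformulas are constant. The reason is that one operator splits each existing piece at most once.

In this paper we determine how far that lemma can be improved. The answer depends on the form of the formula, and we obtain it exactly in four cases (Table~\ref{tab}). For formulas in positive normal form, which is the form encoded in~\cite{KJN}, the true value is about the square root of the known bound. With unrestricted negation it is a Fibonacci number, and the extremal formula computes the Zeckendorf digits of the time remaining until the next event. As the encoding has one variable for each subformula, we count a repeated subformula once, except in the last row of the table.

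\begin{table}[t]
\caption{Worst-case number of open pieces of one interval}
\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\begin{tabular}{l|rrrrrrr|l}
$K$ & 1 & 2 & 3 & 4 & 5 & 6 & 20 & order\\ \hline
bound of~\cite{KJN} & 2 & 4 & 8 & 16 & 32 & 64 & 1048576 & $2^K$\\ \hline
all formulas & 2 & 3 & 5 & 8 & 13 & 21 & 17711 & $(1.618\ldots)^K$\\
non-strict & 2 & 3 & 5 & 8 & 12 & 18 & 5394 & $(3/2)^K$\\
positive n.\,f. & 2 & 3 & 5 & 7 & 11 & 15 & 2047 & $2^{K/2}$\\
$K$ occurrences & 2 & 3 & 5 & 7 & 10 & 13 & 111 & $K^2$
\end{tabular}
\end{table}

We then ask whether a model checker can avoid the refinement. The encoding of~\cite{KJN} does not insist on a fully refined trace. We show that it can nevertheless need a bound of at least $2^{(K-3)/2}$ to find a run with one discrete step. For arbitrary methods we consider the problem of checking a single trace, with subformulas shared and constants in binary. Refinement solves it in time $\rho^K$ up to a polynomial factor, where $\rho=(1+\sqrt5)/2$. Under the Strong Exponential Time Hypothesis (SETH) no algorithm has a smaller base. For non-strict operators the same holds with $3/2$ in place of $\rho$. The problem is also PSPACE-hard.

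Refining a trace until it is fine for a formula goes back to Alur, Feder and Henzinger~\cite{AFH}. The same notion underlies later model checkers for signal temporal logic, where it is called a fully stable partition~\cite{BL,YLB}. We know of no earlier improvement of $2^K$ in terms of distinct subformulas. For formulas written out as trees, a single trace is known to be checkable in polynomial time~\cite{MR,BKZ}, so in the last row of the table our contribution is the exact value. The closest hardness result is by Brandt et al.~\cite{Brandt}, who proved PSPACE-completeness for nonrecursive datalogMTL, a rule language that allows arbitrary intervals, including punctual ones. Listing truth assignments along the time axis is a familiar device in such reductions. Here it is carried out with one-sided intervals and, for the SETH bounds, at the optimal rate per operator. The idea of shifting a signal by composing bounded ``eventually'' and ``always'' operators is known from work on the expressiveness of MITL, e.g.~\cite{HRS}.

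\section{Timed Traces and the Logic \ZIMITL}

We first fix the definitions, which follow~\cite{KJN}, and state the main theorem.

\subsection{Syntax and Semantics}

A (super-dense) \emph{trace} is an infinite sequence of \emph{elements} $\langle I_i,v_i\rangle$, where $v_i$ is a set of atomic propositions and $I_i$ is a singleton or a non-empty bounded open interval. It starts with $I_0=[0,0]$. An open interval is followed by the singleton at its right end, and $[t,t]$ is followed by $[t,t]$ or by an open interval starting at $t$. Together the intervals cover $\mathbb{R}_{\ge0}$. The trace is \emph{dense} if no two singletons are adjacent. A \emph{point} is a pair $(i,t)$ with $t\in I_i$, its \emph{time} is $t$, and points are ordered lexicographically.

Formulas are built from atomic propositions, $\True$ and $\False$ using $\neg$, $\land$, $\lor$, $\SU{\bowtie n}$ and $\SR{\bowtie n}$, where $n\in\mathbb{N}$. The relation $\bowtie$ is either an upper bound ${\triangleleft}\in\{<,\le\}$ or a lower bound ${\triangleright}\in\{>,\ge\}$. The formula $\alpha\SU{\bowtie n}\beta$ holds at a point $u$ if $u$ has a \emph{witness}, i.e.\ a later point $w$ such that
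\begin{itemize}
\item the time difference $d$ from $u$ to $w$ satisfies $d\bowtie n$,
\item $\beta$ holds at $w$, and
\item $\alpha$ holds at all points strictly between $u$ and $w$.
\end{itemize}
The meaning of $\alpha\SR{\bowtie n}\beta$ is that of $\neg(\neg\alpha\SU{\bowtie n}\neg\beta)$. We write $\SF{\bowtie n}\beta$ for $\True\SU{\bowtie n}\beta$ and $\SG{\bowtie n}\beta$ for $\False\SR{\bowtie n}\beta$. Operators with the constraint ${\ge}\,0$ are called \emph{untimed}. A trace satisfies a formula if its first point does.

A formula is in \emph{positive normal form} if only atomic propositions are negated. We also consider \emph{non-strict} formulas, in which all temporal operators are the variants written without the superscript. For a non-strict until, the witness $w$ may equal $u$, and $\alpha$ is required at all points from $u$ inclusive to $w$ exclusive. Formulas are strict unless stated otherwise.

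We write $K(\phi)$ for the number of distinct until and release subformulas of $\phi$, untimed ones included, and $L(\phi)$ for the number of their occurrences in the syntax tree. As an input to an algorithm, a formula is a directed acyclic graph with one node per distinct subformula and with constants in binary.

\subsection{Trace Refinement and Fineness}

Let $I$ be an open interval of a trace. Each formula $\psi$ defines a function from $I$ to $\{0,1\}$, which we also call $\psi$. A time $t\in I$ is a \emph{breakpoint} of $\psi$ if this function is not constant on any neighborhood of $t$.

A \emph{refinement} cuts each open interval at finitely many times, turning every cut into a singleton element. This changes no truth value. A trace is \emph{$\phi$-fine} if every subformula of $\phi$ is constant on every element. A refinement is thus $\phi$-fine exactly when it cuts at all breakpoints of all subformulas. If $B$ is the set of these breakpoints in $I$, we say that $\phi$ \emph{needs $|B|+1$ pieces} on $I$.

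Let $\Pall(K)$ be the largest number of pieces needed, on any open interval of any trace, by a formula with $K(\phi)\le K$. Define $\Pns(K)$ and $\Ppnf(K)$ likewise for non-strict formulas and for formulas in positive normal form, and $\Ptree(K)$ for formulas with $L(\phi)\le K$. Let
\begin{align*}
f_1=f_2&=1, & f_{j+1}&=f_j+f_{j-1},\\
a_0&=1, & a_{k+1}&=\lceil 3a_k/2\rceil.
\end{align*}
The second sequence also occurs in the Josephus problem. Odlyzko and Wilf~\cite{OW} showed that $a_k=\lfloor c\,(3/2)^k\rfloor$ for a constant $c=1.622\ldots$

\begin{theorem}\label{thm:main}
For every $K\ge0$,
\begin{align*}
\Pall(K)&=f_{K+2},\\
\Pns(K)&=a_K,\\
\Ppnf(K)&=2^{\lceil K/2\rceil}+2^{\lfloor K/2\rfloor}-1,\\
\Ptree(K)&=\lfloor (K+1)^2/4\rfloor+1.
\end{align*}
Each value is attained on a trace with one atomic proposition that changes once. This trace can be chosen dense.
\end{theorem}

The upper bounds are given in Sect.~\ref{s:upper} and the matching formulas in Sect.~\ref{s:lower}. The proofs are in the appendix.

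\subsection{A Timed Automaton with One Edge}

All our lower bounds use the same automaton $\Ata$. It has no clocks, two locations, and one edge from the initial location to the other one. The proposition $p$ holds in the second location. As in~\cite{KJN}, only non-zeno runs are considered. Taking the edge at time $T>0$ gives the trace
\[
\sigma_T=\langle[0,0],\emptyset\rangle\langle(0,T),\emptyset\rangle\langle[T,T],\emptyset\rangle\langle[T,T],\{p\}\rangle\ldots
\]
in which $p$ stays true from the fourth element on. Deleting the third element gives a dense trace and affects none of the calculations in Sect.~\ref{s:lower}.

It is convenient to measure time backwards from the edge. For $0<x\le T$, the point at \emph{distance} $x$ is the point with time $T-x$. Let $\Dist(\psi)$ be the set of distances in $(0,T)$ at which $\psi$ holds. For $n\ge1$ define
\[
D_n\psi:=\SF{<n}(p\lor\psi),\qquad E_n\psi:=\SG{<n}(\neg p\land\psi).
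\]
Within $(0,T)$, and with $+$ denoting the elementwise sum of sets, the semantics gives
\begin{align}
\Dist(D_n\psi)&=(\Dist(\psi)\cup\{0\})+(0,n),\label{eq:D}\\
\Dist(E_n\psi)&=\{x\ge n\mid (x-n,x)\subseteq\Dist(\psi)\},\label{eq:E}\\
\Dist(\mathbf{F}_{\le n}(p\lor\psi))&=(\Dist(\psi)\cup\{0\})+[0,n].\label{eq:N}
\end{align}

\section{Upper Bounds on Trace Refinement}
\label{s:upper}

Throughout this section we fix an open interval $I$ of an arbitrary trace. We describe two obstacles that keep an operator from doubling the number of pieces.

\subsection{Arbitrary and Non-strict Formulas}

The first obstacle is that an until formula is monotone wherever it is waiting for its witness. We define the \emph{waiting condition} of an until formula with operands $\alpha$ and $\beta$ to be $\alpha\land\neg\beta$ for an upper bound and $\alpha$ for a lower bound.

\begin{lemma}\label{lem:wait}
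Let $\chi$ be an until formula and $J\subseteq I$ an open interval.
\begin{itemize}
\item[(a)] If the waiting condition holds throughout $J$, then $\chi$ is monotone on $J$.
\item[(b)] If both operands are constant on $J$ and the waiting condition fails there, then $\chi$ is constant on $J$.
\end{itemize}
For a non-strict until, both claims hold for all intervals $J\subseteq I$.
\end{lemma}

In particular, $\chi$ is monotone on every open interval on which its operands are constant, as in Lemma~1 of~\cite{KJN}. Every formula therefore has finitely many breakpoints in $I$.

The gain comes from the fact that (a) does not need constant operands. When one operator splits a piece, the next cannot split both halves, since it would then be waiting on the whole piece. A strict operator can make the cut point distinguishable from both sides, after which the halves are independent. This delay of one operator produces the Fibonacci recurrence. For non-strict operators the obstacle is permanent.

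\begin{lemma}\label{lem:upper1}
$\Pall(K)\le f_{K+2}$ and $\Pns(K)\le a_K$.
\end{lemma}

\subsection{Positive Normal Form and Formula Trees}

The second obstacle concerns the direction of a change. Let $\psi(t^-)$ and $\psi(t^+)$ be the one-sided limits of $\psi$ at $t\in I$. We say that $\psi$ \emph{rises} at $t$ if $\psi(t^-)<\psi(t)$ or $\psi(t)<\psi(t^+)$, and that it \emph{falls} at $t$ if $\neg\psi$ rises at $t$. The sets of such times are denoted by $\Up\psi$ and $\Down\psi$. They may overlap, and their union is the set of breakpoints of $\psi$.

\begin{lemma}\label{lem:edges}
Let $X=\Up\alpha\cup\Up\beta$, $Y=\Down\alpha\cup\Down\beta$ and $\mu=\min(|X|,|Y|)+1$.
\begin{itemize}
\item[(a)] If $\chi$ is $\alpha\SU{\triangleleft n}\beta$ or $\alpha\SR{\triangleright n}\beta$, then $\Down\chi\subseteq Y$ and $|\Up\chi|\le\mu$.
\item[(b)] If $\chi$ is $\alpha\SU{\triangleright n}\beta$ or $\alpha\SR{\triangleleft n}\beta$, then $\Up\chi\subseteq X$ and $|\Down\chi|\le\mu$.
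\item[(c)] If the operator is untimed, then both $\Up\chi\subseteq X$ and $\Down\chi\subseteq Y$.
\end{itemize}
\end{lemma}

An operator thus creates changes in one direction only, and their number is limited by the scarcer direction. Without negation, rises cannot be reused as falls, so doubling both takes two operators.

\begin{lemma}\label{lem:upper2}
$\Ppnf(K)\le 2^{\lceil K/2\rceil}+2^{\lfloor K/2\rfloor}-1$ and $\Ptree(K)\le\lfloor (K+1)^2/4\rfloor+1$. Both bounds remain valid if untimed operators are not counted.
\end{lemma}

The encoding of~\cite{KJN} rewrites an until or release with an upper bound into one timed and one untimed operator. By the last sentence of the lemma, this does not affect the bound for positive normal form.

\section{Formulas Attaining the Bounds}
\label{s:lower}

We now give a matching formula for each bound. Each is evaluated on the interval $(0,T)$ of $\sigma_T$, and all constants have $O(K)$ bits.

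\subsection{Arbitrary Formulas}

Let $T=f_{K+2}$ and $z_{K+2}=e_{K+2}=\False$. For $j=K+2,\ldots,3$ define
\begin{align*}
\chi_j&:=D_{f_{j-1}}(z_j\lor e_j),\\
z_{j-1}&:=\neg(z_j\lor e_j\lor\chi_j),\\
e_{j-1}&:=e_j\lor(z_j\land\neg\chi_j).
\end{align*}
At stage $j$ the distances are divided into long and short blocks. The formula $z_j$ marks the short blocks and $e_j$ marks the starting points of the long ones. The single operator in $\chi_j$ serves two purposes. It splits every long block, and it isolates the starting point of every short block so that the next operator can split that block.

\begin{lemma}\label{lem:fib}
For all $x\in(0,T)$ we have $\lfloor x\rfloor=\sum_{j=2}^{K+1}f_j\,z_j(x)$, where $z_j(x)\in\{0,1\}$ is the value of $z_j$ at distance $x$.
\end{lemma}

Every integer in $(0,T)$ is therefore a breakpoint of some $z_j$. The formula $z_2$ contains all the $z_j$ and has $K$ temporal subformulas, so $\Pall(K)\ge f_{K+2}$.

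\begin{example}
For $K=3$ and $T=5$ the sets of distances are
\[
\begin{array}{lll}
\chi_5:(0,3) & z_4:[3,5) & e_4:\emptyset\\
\chi_4:(0,2)\cup(3,5) & z_3:[2,3) & e_3:\{3\}\\
\chi_3:(0,1)\cup(2,4) & z_2:[1,2)\cup[4,5). &
\end{array}
\]
The breakpoint $3$ is created by $\chi_5$, isolated by $\chi_4$, and used by $\chi_3$ to create the breakpoint $4$.
\end{example}

\subsection{Non-strict Formulas}

Let $T=2^K$. We define numbers $\iota_k$ that depend on the current point, each represented by $K+1$ formulas for its binary digits. Let $o_k$ be the least significant digit of $\iota_k$. Put $\iota_0=0$ and, for $0\le k<K$,
\begin{align*}
\xi_{k+1}&:=\mathbf{F}_{\le 2^{K-k-1}}(p\lor o_k),\\
\iota_{k+1}&:=\lceil 3\iota_k/2\rceil+1-\xi_{k+1}.
\end{align*}
The second line stands for a Boolean circuit with $O(K)$ gates and adds no temporal subformula.

\begin{lemma}\label{lem:ns}
The interval $(0,T)$ is divided into $a_K$ consecutive intervals of positive length on which $\iota_K$ takes the values $0,1,\ldots,a_K-1$, respectively.
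\end{lemma}

The conjunction of the digits of $\iota_K$ thus shows $\Pns(K)\ge a_K$.

\subsection{Positive Normal Form}
\label{s:pnf}

Given $m\ge0$, let $M=m+2$, $T=M2^m$ and $n_j=M2^{m-j}$. Put $w_0=\False$ and
\[
w_j:=w_{j-1}\lor E_{n_j}D_{n_j+1}w_{j-1}\qquad(1\le j\le m).
\]
Each round uses two operators to add a shifted and slightly wider copy of every interval on which the formula holds.

\begin{lemma}\label{lem:pnf}
The set $\Dist(w_j)\cup\{0\}$ is a union of intervals $[s,s+\ell_s]$, one for each multiple $s$ of $n_j$ in $[0,T)$, where $\ell_0=0$ and $1\le\ell_s\le j$ for $s>0$.
\end{lemma}

Hence $w_m$, which has $2m$ temporal subformulas, has $2^{m+1}-2$ breakpoints. By~\eqref{eq:D}, the formula $D_1w_m$ adds the $2^m$ breakpoints $s+\ell_s+1$, which are new as $\ell_s+1<M$. These two formulas attain the bound on $\Ppnf(K)$ for $K=2m$ and $K=2m+1$.

\subsection{Formula Trees}

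Let $T=2^K$, $\theta_0=\True$ and $\theta_k:=D_{2^{K-k}}\neg\theta_{k-1}$ for $1\le k\le K$. Then $L(\theta_K)=K$.

\begin{lemma}\label{lem:tree}
The formula $\theta_k$ has $\lceil k/2\rceil$ breakpoints that none of $\theta_0,\ldots,\theta_{k-1}$ has.
\end{lemma}

Since $\sum_{k=1}^K\lceil k/2\rceil=\lfloor (K+1)^2/4\rfloor$, this completes the proof of Theorem~\ref{thm:main}.

\subsection{The Role of Untimed Operators}
\label{s:grid}

The value $2^K$ is reached if negation and sharing are unrestricted and untimed operators are not counted. Let $T=2^m$, $d_k=2^{m-k}$ and $g_0=\False$. For $1\le k\le m$ put
\[
h_k:=D_{d_k}g_{k-1},\quad g_k:=g_{k-1}\lor\big(\neg h_k\land(h_k\SU{\ge0}h_k)\big).
\]

\begin{lemma}\label{lem:grid}
$\Dist(g_k)$ consists of the multiples of $d_k$ in $(0,T)$. $\Dist(h_k)$ is the union of the intervals $(s,s+d_k)$ over the multiples $s$ of $2d_k$ in $[0,T)$.
\end{lemma}

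So $g_m$ needs $2^m$ pieces with $m$ timed and $m$ untimed operators.

\section{Bounded Model Checking}

A large fine refinement does not by itself make verification expensive, since a method may not need all of it. We first treat the encoding of~\cite{KJN} and then arbitrary algorithms.

\subsection{The Bound Needed by the Encoding}

Given an automaton and a formula $\phi$ in positive normal form, the construction of~\cite{KJN} yields a transition system in which each state of a run stands for one element of a trace. There is a Boolean variable for each subformula $\psi$. We call an element, and each of its points, \emph{marked with $\psi$} if this variable is true. We use three facts about the construction.
\begin{itemize}
\item[(S1)] In a non-zeno run, $\psi$ holds at every point marked with $\psi$ \cite[Lemma~4]{KJN}.
\item[(S2)] The constraints for $\land$, $\lor$, $\SF{\triangleleft n}$ and $\SG{\triangleleft n}$ refer to the operands only through their variables \cite[Sect.~V]{KJN}. For these operators, (S1) thus also applies when the marks of the operands are read as atomic propositions.
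\item[(S3)] A solution of the BMC formula for bound $k$ gives the states $0,\ldots,k$ of a non-zeno run whose first element is marked with $\phi$. All later states repeat regions, and hence locations, of these states \cite[Sect.~VI]{KJN}.
\end{itemize}
With $M$, $T$ and $w_m$ as in Sect.~\ref{s:pnf}, let
\[
\Phi_m:=\SG{<T}\big(\neg p\land\SF{\le M}(p\lor w_m)\big)\land\SF{\le T}\,p.
\]
This formula is in positive normal form. It has $O(m)$ distinct subformulas, of which $K=2m+3$ are temporal.

\begin{theorem}\label{thm:bmc}
For $m\ge1$, the automaton $\Ata$ has a run with one discrete step that satisfies $\Phi_m$. The BMC formula of~\cite{KJN} for $\Ata$ and $\Phi_m$ is unsatisfiable for every bound $k<2^m=2^{(K-3)/2}$.
\end{theorem}

By Theorem~\ref{thm:main}, a fully refined time elapse step has $O(2^{K/2})$ elements. In the worst case, the freedom to use traces that are not fine therefore saves only a constant factor.

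\subsection{Lower Bounds for Other Methods}

The \emph{trace checking} problem asks whether a given trace satisfies a given formula. The trace is presented as a finite list of elements with rational endpoints, after which the atomic propositions keep given constant values. We write $K=K(\phi)$ and let $O^*$ hide factors polynomial in the input length. The hypothesis SETH~\cite{IP} implies that, for every $b<2$, satisfiability of CNF formulas with $n$ variables cannot be decided in time $O^*(b^n)$. We use only this consequence.

\begin{theorem}\label{thm:seth}
Let formulas be given with shared subformulas and binary constants, and let $\rho=(1+\sqrt5)/2$.
\begin{itemize}
\item[(a)] Trace checking can be solved in time $O^*(\rho^K)$. The time is $O^*((3/2)^K)$ for non-strict formulas and $O^*(2^{K/2})$ in positive normal form.
\item[(b)] Assuming SETH, it cannot be solved in time $O^*(b^K)$ for any $b<\rho$, nor, for non-strict formulas, for any $b<3/2$. These lower bounds hold already for the traces $\sigma_T$, and also for deciding whether $\Ata$ has a run satisfying the formula.
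\end{itemize}
\end{theorem}

Part (b) uses more than the number of pieces. By Lemmas~\ref{lem:fib} and~\ref{lem:ns}, a small circuit can recover the number of the current piece from the temporal subformulas. Each piece can thus test a different truth assignment.

\begin{theorem}\label{thm:pspace}
With shared subformulas and binary constants, trace checking on the traces $\sigma_T$ is PSPACE-hard. So is deciding whether $\Ata$ has a run satisfying a given formula. Both claims hold in positive normal form.
\end{theorem}

One might hope for a BMC encoding whose bound counts only the discrete steps of the system. Satisfiability of quantifier-free linear arithmetic is in NP. Unless NP equals PSPACE, no exact encoding of that kind into this theory can therefore be computed in polynomial time from formulas with sharing, even for bound one.

\section{Conclusions}

We have determined the worst-case size of a fine refinement for four classes of \ZIMITL\ formulas. Sharing of subformulas makes it exponential, and the base depends on negation and on the strictness of the operators. In positive normal form, the encoding of~\cite{KJN} can need the full order $2^{K/2}$ for a single time elapse step. For arbitrary and for non-strict formulas, refinement gives the optimal exponential base for trace checking under SETH.

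The optimal base for trace checking in positive normal form remains open. Pushing negations inward at most doubles $K$, so under SETH Theorem~\ref{thm:seth} places it between $\sqrt\rho\approx1.272$ and $\sqrt2\approx1.414$.

\appendix

In the proofs of the upper bounds we identify the points of $I$ with their times. As $I$ is open, every point later than $t\in I$ has a time greater than $t$. Consequently, if $\alpha\SU{\bowtie n}\beta$ holds at $t\in I$, then $\alpha$ holds on some interval $(t,t+\varepsilon)$, and $n>0$ in the case of an upper bound.

\subsection{Proof of Lemma~\ref{lem:wait}}

\begin{IEEEproof}
(a) Let $t<t'$ be in $J$. For an upper bound, $\beta$ fails on $J$, so any witness for $t$ lies after $J$. It is then also a witness for $t'$, and $\chi$ is non-decreasing. For a lower bound, $\alpha$ holds on $[t,t']$, so any witness for $t'$ is a witness for $t$, and $\chi$ is non-increasing. Both arguments apply to strict and non-strict operators and to any interval $J$.

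(b) Either $\alpha$ fails on $J$, or we have an upper bound and both operands hold on $J$.

Let the operator be strict and $J$ open. In the first case $\chi$ fails on $J$. In the second case it holds throughout $J$ if $n>0$ and fails throughout $J$ if $n=0$.

Let the operator be non-strict and $J$ arbitrary. In the first case only the current point can be a witness, so $\chi$ holds iff $\beta$ holds and $0\bowtie n$. In the second case $\chi$ holds iff $0\bowtie n$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:upper1}}

\begin{IEEEproof}
Replace each release by a negated until. This preserves the breakpoints and does not increase $K(\phi)$. As both bounds are non-decreasing in $K$, we may assume that there are exactly $K$ until subformulas. List them as $\chi_1,\ldots,\chi_K$, each after its subformulas. Atomic propositions are constant on $I$. So on $I$ the operands of $\chi_{k+1}$ are Boolean functions of $\chi_1,\ldots,\chi_k$, and every breakpoint of a subformula is a breakpoint of some $\chi_k$.

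\emph{Strict formulas.} Let $B_k$ be the set of breakpoints of $\chi_1,\ldots,\chi_k$ and let $b_k=|B_k|+1$ be the number of components of $I\setminus B_k$. By Lemma~\ref{lem:wait}, $\chi_{k+1}$ is monotone on each component, and hence has at most one breakpoint in it. Thus $b_0=1$ and $b_1\le2$.

Let $k\ge1$ and let $J$ be a component of $I\setminus B_{k-1}$. We claim that $J$ contains at most one element of $B_{k+1}\setminus B_k$. If $\chi_k$ is constant on $J$, then $J$ is a component of $I\setminus B_k$ and the claim holds.

Otherwise $\chi_k$ is monotone on $J$ with one breakpoint $s$, which divides $J$ into open intervals $J'$ and $J''$. The value of $\chi_k$ at $s$ equals its value on $J'$ or its value on $J''$. Since $\chi_1,\ldots,\chi_{k-1}$ are constant on $J$, the same is true of the waiting condition of $\chi_{k+1}$. There are two cases.
\begin{itemize}
\item The waiting condition holds on $J'$ and on $J''$. Then it holds on all of $J$, and $\chi_{k+1}$ is monotone on $J$ by Lemma~\ref{lem:wait}(a).
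\item It fails on one of them. Then $\chi_{k+1}$ is constant on that interval by Lemma~\ref{lem:wait}(b), and monotone on the other.
\end{itemize}
In both cases $\chi_{k+1}$ has at most one breakpoint in $J\setminus\{s\}$, which proves the claim. Therefore $b_{k+1}\le b_k+b_{k-1}$ and $b_K\le f_{K+2}$.

\emph{Non-strict formulas.} A \emph{$k$-cell} is a maximal subinterval of $I$, possibly a singleton, on which $\chi_1,\ldots,\chi_k$ are constant. Let $c_k$ be the number of $k$-cells, so $c_0=1$. By Lemma~\ref{lem:wait}, $\chi_{k+1}$ divides a $k$-cell into at most two parts, and does so only if its waiting condition holds there. If the waiting condition holds on two adjacent cells, then $\chi_{k+1}$ is monotone on their union and divides at most one of them. Thus no two adjacent cells are divided, and $c_{k+1}\le c_k+\lceil c_k/2\rceil$. This gives $c_K\le a_K$. Every breakpoint is a common endpoint of two adjacent $K$-cells, so there are at most $a_K-1$ breakpoints.
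\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:edges}}

\begin{IEEEproof}
We use two properties of a $\{0,1\}$-valued function $\psi$ with finitely many breakpoints. First, if $x<y$ and $\psi(x)<\psi(y)$, then $\psi$ rises somewhere in $[x,y]$, and symmetrically for falls. Second, its changes alternate in direction and each time carries at most one change in each direction. Hence
\begin{equation}\label{eq:alt}
\big||\Up\psi|-|\Down\psi|\big|\le1.
\end{equation}
Negation exchanges rises and falls, so the claims for release follow from those for until.

\emph{The case $\chi=\alpha\SU{\triangleleft n}\beta$.} Let $t\in I\setminus Y$. Then $\alpha$ and $\beta$ are non-decreasing on an open interval $J$ around $t$. Take $u<u'$ in $J$ and a witness $w$ for $u$. If $w$ is later than $u'$, it is a witness for $u'$. Otherwise $w\in(u,u']$. As $\alpha$ holds on $(u,w)$ and $\beta$ holds at $w$, both hold in $J$ from $w$ on. As $n>0$, points just after $u'$ are witnesses for $u'$. So $\chi$ is non-decreasing on $J$. This proves $\Down\chi\subseteq Y$, and \eqref{eq:alt} gives $|\Up\chi|\le|Y|+1$.

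Next suppose that $\chi$ has the values $0,1,0$ at times $t<t'<t''$ in $I$. We show that $X$ meets $(t,t'']$. A witness $w$ for $t'$ lies in $(t',t'']$, since otherwise it would be a witness for $t''$. If $X$ missed $(t,t'']$, then $\alpha$ and $\beta$ would be non-increasing there, so both would hold on $(t,w)$. Points just after $t$ would then be witnesses for $t$, a contradiction.

If $|\Up\chi|=q+1$, there are times $t_0<\dots<t_{2q}$ at which $\chi$ has the values $0,1,0,\ldots,1,0$. Each of the $q$ disjoint intervals $(t_{2i},t_{2i+2}]$ meets $X$. Hence $|\Up\chi|\le|X|+1$.

\emph{The case $\chi=\alpha\SU{\triangleright n}\beta$.} Let $t\in I\setminus X$, so that $\alpha$ is non-increasing on an open interval $J$ around $t$. Take $u<u'$ in $J$ such that $\chi$ holds at $u'$. Then $\alpha$ holds just after $u'$, and hence on $(u,u']$. A witness for $u'$ is thus a witness for $u$, and $\chi$ is non-increasing on $J$. This proves $\Up\chi\subseteq X$, and \eqref{eq:alt} gives $|\Down\chi|\le|X|+1$.

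Suppose that $\chi$ has the values $1,0,1$ at $t<t'<t''$. Then $\alpha$ holds somewhere in $(t,t')$. It fails somewhere in $(t',t'']$, since otherwise a witness for $t''$ would be one for $t'$. So $Y$ meets $(t,t'']$. Counting disjoint intervals as before gives $|\Down\chi|\le|Y|+1$.

\emph{The untimed case.} The inclusion $\Up\chi\subseteq X$ is an instance of the second case. The proof of $\Down\chi\subseteq Y$ in the first case also applies, as there is no timing condition to check.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:upper2}}

\begin{IEEEproof}
A conjunction or disjunction can rise only where an operand rises, and fall only where an operand falls.

\emph{Positive normal form.} Process the subformulas from the inside out, collecting all rises in a set $X$ and all falls in a set $Y$. Literals are constant on $I$. Conjunctions, disjunctions and, by Lemma~\ref{lem:edges}(c), untimed operators add nothing to either set.

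Let $r=|X|+1$ and $s=|Y|+1$, both initially $1$. By Lemma~\ref{lem:edges}, a timed operator of kind (a) leaves $s$ unchanged and increases $r$ by at most $\min(r,s)$. For kind (b) the roles are exchanged. In particular, an operator at most doubles the number it affects. Among the first $k$ timed operators, one of the two kinds occurs at most $\lfloor k/2\rfloor$ times. After these operators we thus have $\min(r,s)\le2^{\lfloor k/2\rfloor}$. With at most $K$ timed operators, the number of breakpoints is therefore at most
\[
|X|+|Y|\le\sum_{k=0}^{K-1}2^{\lfloor k/2\rfloor}=2^{\lceil K/2\rceil}+2^{\lfloor K/2\rfloor}-2.
\]

\emph{Trees.} Let $c(\psi)=|\Up\psi|+|\Down\psi|$. This number is $0$ for atomic formulas and is preserved by negation. For a binary operator with operands $\alpha$ and $\beta$ it is at most $c(\alpha)+c(\beta)$, plus $1$ if the operator is timed, by Lemma~\ref{lem:edges}. So $c(\psi)$ is at most the number of occurrences of timed operators in $\psi$.

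List these occurrences in $\phi$ from the inside out, and let $\chi$ be the subformula at the $k$th one. Then $c(\chi)\le k$. Call a breakpoint of $\chi$ \emph{new} if neither operand has it. By Lemma~\ref{lem:edges}, the new breakpoints all lie in $\Up\chi$ or all lie in $\Down\chi$. By \eqref{eq:alt} there are at most $\lceil k/2\rceil$ of them. Every breakpoint is new for a minimal subformula that has it, and the outermost operator of that subformula is timed. The total is thus at most $\sum_{k=1}^K\lceil k/2\rceil=\lfloor (K+1)^2/4\rfloor$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:fib}}

\begin{IEEEproof}
For $j=K+2,\ldots,2$ we define a partition $\Pi_j$ of $[0,T)$ into \emph{long} blocks $[s,s+f_j)$ and \emph{short} blocks $[s,s+f_{j-1})$. The partition $\Pi_{K+2}$ has one long block. To obtain $\Pi_{j-1}$, cut each long block of $\Pi_j$ into the long block $[s,s+f_{j-1})$ and the short block $[s+f_{j-1},s+f_j)$, and declare each short block of $\Pi_j$ long. In every partition, each short block directly follows a long one.

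We show by downward induction that, within $(0,T)$,
\begin{itemize}
\item $\Dist(z_j)$ is the union of the short blocks of $\Pi_j$, and
\item $\Dist(e_j)$ is the set of left ends of the long blocks of $\Pi_j$.
\end{itemize}
This holds for $j=K+2$. Assume it for some $j\ge3$, and let $Z=\Dist(z_j\lor e_j)\cup\{0\}$. Then $Z$ contains every short block and meets every long block exactly in its left end. By~\eqref{eq:D}, $\chi_j$ holds at distance $x$ iff $Z$ meets $(x-f_{j-1},x)$.

Let $x$ be in the interior of a long block with left end $s$. The largest element of $Z$ below $x$ is $s$, so $\chi_j$ holds iff $x<s+f_{j-1}$. Since $z_{j-1}$ fails on $Z$, it holds exactly on the sets $[s+f_{j-1},s+f_j)$. These are the short blocks of $\Pi_{j-1}$.

Now consider a short block with left end $s$. In its interior $\chi_j$ holds, because $s\in Z$. At $s$ it fails, because $(s-f_{j-1},s)$ lies in the interior of the preceding long block. So $z_j\land\neg\chi_j$ holds exactly at the left ends of the short blocks, and $e_{j-1}$ holds exactly at the left ends of all blocks of $\Pi_j$. These are the left ends of the long blocks of $\Pi_{j-1}$. The induction is complete.

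Let $s_j$ be the left end of the block of $\Pi_j$ containing $x$. Then $s_{K+2}=0$ and $s_{j-1}=s_j+f_{j-1}z_{j-1}(x)$. All blocks of $\Pi_2$ have length $1$, so $s_2=\lfloor x\rfloor$.
\end{IEEEproof}

\subsection{Proofs of Lemmas~\ref{lem:ns} to~\ref{lem:grid}}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:ns}]
We show by induction that there are multiples $0=s_0<\dots<s_{a_k}=T$ of $2^{K-k}$ such that $\iota_k=i$ on the cell $(s_i,s_{i+1}]\cap(0,T)$. This is clear for $k=0$.

Assume it for $k<K$ and let $n=2^{K-k-1}$. The formula $o_k$ holds exactly on the cells with odd index. By~\eqref{eq:N}, $\xi_{k+1}$ holds throughout these cells. For even $i$ we have $s_i\in\Dist(o_k)\cup\{0\}$, so within cell $i$ the formula $\xi_{k+1}$ holds exactly on $(s_i,s_i+n]$. As cells have length at least $2n$, every even cell is divided into two cells of the required form. This gives $a_k+\lceil a_k/2\rceil=a_{k+1}$ cells.

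Old cell $i$ is preceded by $\lceil i/2\rceil$ even cells. Its first or only part, on which $\xi_{k+1}$ holds, therefore has the new index $\lceil 3i/2\rceil$. Its second part, if any, has the next index. This is the value of $\iota_{k+1}$, which fits into $K+1$ digits since $a_K\le2^K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:pnf}]
For $j=0$ the set is $\{0\}$ and $n_0=T$. Assume the claim for $j-1$. By~\eqref{eq:D}, $\Dist(D_{n_j+1}w_{j-1})$ is the union of the intervals $(s,s+\ell_s+n_j+1)$ over the multiples $s$ of $2n_j$ in $[0,T)$. Since $\ell_s+1\le j<n_j$, each of them ends before $s+2n_j$. By~\eqref{eq:E}, the operator $E_{n_j}$ turns it into $[s+n_j,\,s+n_j+\ell_s+1]$. These are the required intervals at the odd multiples of $n_j$, with $\ell_{s+n_j}=\ell_s+1$. The disjunct $w_{j-1}$ supplies those at the even multiples.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tree}]
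We show by induction that there are multiples $0=x_0<x_1<\dots<x_{k+1}=T$ of $2^{K-k}$ such that $\Dist(\theta_k)$ is the union of the intervals $(x_i,x_{i+1})$ with even $i\le k$. The breakpoints of $\theta_k$ are then $x_1,\ldots,x_k$. The case $k=0$ is clear.

Let $k<K$ and $n=2^{K-k-1}$. By~\eqref{eq:D}, $\Dist(\theta_{k+1})$ consists of $(0,n)$ and the intervals $(x_i,x_{i+1}+n)$ with odd $i\le k$, cut off at $T$. Its breakpoints are obtained from $x_0,\ldots,x_k$ by adding $n$ to each term with even index. The terms were at least $2n$ apart, so they remain increasing and below $T$. This completes the induction.

The $\lceil (k+1)/2\rceil$ terms that moved are odd multiples of $n$, whereas all breakpoints of $\theta_0,\ldots,\theta_k$ are multiples of $2n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:grid}]
The claim for $g_0$ is trivial. The claim for $g_{k-1}$ implies the claim for $h_k$ by~\eqref{eq:D}. In $(0,T)$, the formula $h_k\SU{\ge0}h_k$ holds at a point iff $h_k$ holds on some interval of times immediately after it. This is the case exactly at the distances in the sets $(s,s+d_k]$, with $s$ a multiple of $2d_k$. The conjunction with $\neg h_k$ leaves the odd multiples of $d_k$, which proves the claim for $g_k$.
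\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:bmc}}

\begin{IEEEproof}
For each $x\in(0,T)$, the interval $[x-M,x)$ contains a non-negative multiple $s$ of $M$. If $s>0$, then $w_m$ holds at distance $s$ by Lemma~\ref{lem:pnf}. If $s=0$, then $p$ is reached within $M$ time units. Hence $\sigma_T$ satisfies $\Phi_m$.

Suppose that the BMC formula for bound $k$ has a solution, and take the run given by (S3). By (S1) its trace satisfies $\Phi_m$, so the edge is taken exactly at time $T$. The trace thus differs from $\sigma_T$ only in how its time elapse steps are divided. By (S2), every point with time in $(0,T)$ is marked with $\SF{\le M}(p\lor w_m)$.

Let $s$ be one of the $2^m-1$ multiples of $M$ in $(0,T)$. Applying (S2) at distance $s+M-1$ gives a point marked with $p\lor w_m$ whose distance lies in $[s-1,s+M-1)$. This distance is positive, so $p$ fails there and the point is marked with $w_m$.

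By Lemma~\ref{lem:pnf} and $M=m+2$, the only component of $\Dist(w_m)$ that meets $[s-1,s+M-1)$ is $[s,s+\ell_s]$. By (S1), the entire element containing the marked point lies in this component. Different values of $s$ therefore give different elements.

Together with the initial element, at least $2^m$ elements precede the first one in which $p$ holds. By (S3), the second location occurs among the states $0,\ldots,k$. Hence $k\ge2^m$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:seth}}

\begin{IEEEproof}
(a) We use the usual bottom-up evaluation of signals~\cite{MN}, adapted to super-dense time. Treat the constant tail of the trace as one unbounded open element. All its points have the same future up to translation, so every formula is constant on it.

Process the subformulas from the inside out, keeping the coarsest refinement that is fine for those already processed, together with their values. By Theorem~\ref{thm:main}, this refinement has $O^*(\rho^K)$, $O^*((3/2)^K)$ or $O^*(2^{K/2})$ elements in the three cases. It suffices to handle one operator with a number of arithmetic operations linear in the number of elements. Boolean operators are immediate, and release reduces to until.

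For $\alpha\SU{\bowtie n}\beta$, let $W_i$ be the set of times of those points $w$, in element $i$ or later, such that $\beta$ holds at $w$ and $\alpha$ holds at all points before $w$ from element $i$ on. Then $W_i$ is the union of
\begin{itemize}
\item $I_i$, if $\beta$ holds on element $i$ and either $I_i$ is a singleton or $\alpha$ holds on it, and
\item $W_{i+1}$, if $\alpha$ holds on element $i$ and it is not the tail.
\end{itemize}
One backward pass determines for each $W_i$ whether it is empty, its infimum and supremum, and whether they are attained.

At a singleton element $i$ with time $t$, the until holds iff some $t'\in W_{i+1}$ satisfies $t'-t\bowtie n$. At time $t$ of an open element $i$, it holds iff $\alpha$ holds there and either the same condition is met, or $\beta$ holds there and some $t'\in I_i$ with $t'>t$ satisfies $t'-t\bowtie n$. The stored data thus give the values on each element with a constant number of operations. A non-strict until is evaluated as $\alpha\land(\alpha\SU{\bowtie n}\beta)$, with the additional disjunct $\beta$ if $0\bowtie n$.

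Every new endpoint is an earlier endpoint minus a constant of the formula. All numbers therefore have polynomial length.

(b) Let $C$ be a CNF formula with $n\ge1$ variables. Take the least $K$ with $f_{K+2}\ge2^n$, so that $\rho^K=O(2^n)$, and let $T=f_{K+2}$. An addition circuit of polynomial size computes the binary digits of $\sum_jf_jz_j$ from the formulas $z_j$. Let $y_1,\ldots,y_n$ be the formulas for the $n$ lowest digits and put
\[
\Psi:=\SF{\ge0}\,C(y_1,\ldots,y_n).
\]
This formula can be built in polynomial time and has at most $K+1$ temporal subformulas.

If any trace satisfies $\Psi$, then the values of the $y_i$ at some point satisfy $C$. Conversely, by Lemma~\ref{lem:fib} these values run through all assignments on $\sigma_T$. So $\sigma_T$ satisfies $\Psi$ if $C$ is satisfiable. Satisfiability of $C$ is thus equivalent both to $\sigma_T$ satisfying $\Psi$ and to $\Ata$ having a run that satisfies $\Psi$.

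An $O^*(b^K)$ algorithm for either question, with $1<b<\rho$, would decide satisfiability of $C$ in time $O^*(2^{n\log b/\log\rho})$. This contradicts SETH.

For non-strict formulas, take the least $K$ with $a_K\ge2^n$. Since $a_k\ge(3/2)^k$, we have $(3/2)^K=O(2^n)$. Use $T=2^K$, the $n$ lowest digits of $\iota_K$, and $\mathbf{F}_{\ge0}$ as the outer operator. The same argument then applies, with Lemma~\ref{lem:ns} in place of Lemma~\ref{lem:fib}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:pspace}}

\begin{IEEEproof}
We reduce from the truth of a quantified Boolean formula $Q_1y_1\ldots Q_my_m\,C$. Take $T$, $d_k$, $g_k$ and $h_k$ from Sect.~\ref{s:grid}. By Lemma~\ref{lem:grid}, at a non-integer distance $x\in(0,T)$ the formulas $\neg h_1,\ldots,\neg h_m$ give the binary digits of $\lfloor x\rfloor$, most significant first. Define
\begin{align*}
\psi_m&:=\SF{<1}\,C(\neg h_1,\ldots,\neg h_m),\\
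\psi_{k-1}&:=\psi_k\circ_k\SF{\le d_k}(g_k\land\psi_k),
\end{align*}
where $\circ_k$ is $\lor$ if $Q_k=\exists$ and $\land$ if $Q_k=\forall$.

We claim that, for $0\le i<2^k$, the formula $\psi_k$ holds at distance $(i+1)d_k$ iff $Q_{k+1}y_{k+1}\ldots Q_my_m\,C$ is true when $y_1,\ldots,y_k$ are the $k$ binary digits of $i$.

For $k=m$, the operator $\SF{<1}$ inspects the distances in $(i,i+1)$, so the claim holds. Assume it for $k$ and consider $\psi_{k-1}$ at distance $x=(i+1)d_{k-1}=(2i+2)d_k$. Its first operand gives the value for the index $2i+1$, i.e.\ for $y_k=1$. Its second operand inspects the distances in $[x-d_k,x)\subseteq(0,T)$. Among them $g_k$ holds only at $(2i+1)d_k$, so this operand gives the value for the index $2i$, i.e.\ for $y_k=0$. This proves the claim for $k-1$.

For $k=0$ the distance is $T$, which is the first point of the trace. So $\sigma_T$ satisfies $\psi_0$ iff the quantified formula is true. For the automaton $\Ata$, use $\psi_0\land\SG{<T}\neg p\land\SF{\le T}\,p$, whose last two conjuncts force the edge to be taken at time $T$.

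Both formulas have polynomially many distinct subformulas and can be built in polynomial time. They can also be brought into positive normal form in polynomial time, by creating one node for each subformula and one for its negation.
\end{IEEEproof}

\end{document}
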